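\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof and a correction of the linear programming
characterization of smallest invariant polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ernst, Gr\"une and Rieger state that the smallest invariant polytope with
prescribed facet normals of a strictly stable linear control system is the
unique solution of a linear program.
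We show that this fails for some degenerate systems, and we give a short proof,
based on a single induction, of every case in which it is true.
After adding a few bounds that can be read off from the data, the statement
holds under the original assumptions without exception.
\end{abstract}

\section{Introduction}

Invariant polytopes are a standard means of enclosing the infinite time
reachable set of a strictly stable linear control system, see
\cite{Kolmanovsky} and \cite{Rakovic05}.
For prescribed facet normals, the smallest invariant polytope is obtained in
\cite{Rakovic13} as the limit of a monotone iteration.
In \cite{Trodden}, a scaling argument and an analysis of complementary
slackness show that one linear program suffices, provided that the input set
is a polytope with the origin in its interior.

\medskip

Ernst, Gr\"une and Rieger admit an arbitrary compact convex input set.
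Their main result, Theorem 15 in \cite{EGR}, states that the disjunctive
program for the smallest invariant polytope and a certain dual linear program
have the same unique solution.
Their argument inflates the input set, settles the inflated problem, and
removes the inflation by Hausdorff distance estimates and a stability theorem
for linear programs.
We refer throughout to the arXiv version of \cite{EGR}.
We have not had access to the text of the journal version and make no claim
about it.

\medskip

The theorem cannot be proved exactly as stated, because it is false.
Section \ref{sec:example} contains a counterexample in $\R^3$ which satisfies
all of its assumptions.
In the present paper, we prove two statements in its place.
Theorem \ref{thm:restricted} holds under the assumptions of \cite{EGR} and
reaches the same conclusion after some of the variables have been given an
explicit upper bound.
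Theorem \ref{thm:main} gives a necessary and sufficient condition for the
original statement, and so proves it whenever it is true.
The condition is met if the smallest invariant polytope has an interior point.

The proof of Theorem \ref{thm:restricted} occupies Sections \ref{sec:prelim}
to \ref{sec:restricted}.
We move an equilibrium to the origin, describe both programs by one monotone
concave map, and compare their feasible points by an induction along the
iterates of this map.
No perturbation is needed.
Apart from elementary convexity, we use only the duality theorem of linear
programming, and we use no result from \cite{EGR}.

\medskip

Several ingredients are known.
The iteration is that of \cite{Rakovic13}, and Lemma \ref{lem:projector}, which
we reprove, is from \cite{Rieger}.
The comparison principle behind Theorem \ref{thm:restricted} is familiar in
other settings.
Its nondegenerate form is Lemma 6 in \cite{Gawlitza}, which is proved there
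through five preparatory lemmas.
In dynamic programming, domination by a multiple of the least fixed point and
concavity have been used for the same purpose, see \cite{Whittle} and \cite{Yu}.
The condition in Theorem \ref{thm:main} has the form of the invariance
conditions in \cite{Bitsoris}, and its necessity rests on a normalization
argument that is standard in nonlinear Perron--Frobenius theory \cite{Lemmens}.
Our contribution is the short route to the theorem for arbitrary input sets,
together with the counterexample and the exact range of validity.

\section{Setting and Notation} \label{sec:setting}

Let $C\in\R^{d\times d}$ have spectral radius $\rho(C)<1$, and let
$V\subset\R^d$ be nonempty, compact and convex.
We study the dynamics
\[F(X):=CX+V,\quad X\subset\R^d.\]
The control system $x_{k+1}=Cx_k+Du_k$, $u_k\in U$, corresponds to $V=DU$.

The Euclidean norm is denoted by $\|\cdot\|$.
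We fix $\ell\in(\rho(C),1)$, a norm $\|\cdot\|_\ell$ with $\|C\|_\ell\le\ell$,
and positive constants with
\begin{equation}\label{norms}
c_{2,\ell}^{-1}\|x\|_\ell\le\|x\|\le c_{\ell,2}\|x\|_\ell\quad\forall\,x\in\R^d.
\end{equation}
(The range $\ell\in(0,\rho(C))$ in \cite{EGR} is a misprint, as no such norm
exists for $\ell<\rho(C)$.)
The closed unit ball of $\|\cdot\|_\ell$ is called $K$.
For a nonempty compact set $X$, we write $\sigma_X(c):=\max_{x\in X}c^Tx$ and
$\|X\|:=\max_{x\in X}\|x\|$, and likewise $\|X\|_\ell$.
Inequalities, maxima and minima of vectors are understood componentwise.
The symbols $\one$ and $e_i$ stand for the vector of ones and the $i$-th unit
vector, and $\supp p:=\{j:p_j\neq0\}$.

The facet normals are the rows $a_1^T,\ldots,a_N^T$ of a matrix
$A\in\R^{N\times d}$.
We set
\begin{align*}
&Q_{A,b}:=\{x\in\R^d:Ax\le b\},\qquad
P(c):=\{p\in\R^N:A^Tp=c,\ p\ge0\},\\
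&\kappa_A:=\sup_{\|c\|=1}\ \inf_{p\in\ext(P(c))}\
\sum_{k=1}^Np_k\Big\|a_k-\frac{c}{\|p\|_1}\Big\|,
\end{align*}
where $\ext$ denotes the set of extreme points.
The following two standing assumptions are those of \cite{EGR}.

\begin{assumption}\label{ass:A}
The $a_i$ are distinct Euclidean unit vectors, and $Q_{A,0}=\{0\}$.
\end{assumption}

\begin{assumption}\label{ass:kappa}
The number $\gamma:=c_{2,\ell}c_{\ell,2}\kappa_A$ satisfies
$\gamma<(1-\ell)/\ell$, that is, we have $\theta:=\ell(1+\gamma)<1$.
\end{assumption}

With $P_i:=P(C^Ta_i)$ and $v_i:=\sigma_V(a_i)$, the disjunctive program reads
\begin{equation}\label{primal}
\left.\begin{aligned}
&\min_b\,\one^Tb\quad\text{subject to}\quad b\in\mc{B},\\
&\mc{B}:=\{b\in\R^N:F(Q_{A,b})\subset Q_{A,b}\neq\emptyset\},
\end{aligned}\right\}
\end{equation}
and the dual linear program is
\begin{equation}\label{dual}
\left.\begin{aligned}
&\max_b\,\one^Tb\quad\text{subject to}\quad b\in\Omega,\\
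&\Omega:=\{b\in\R^N:(e_i-p)^Tb\le v_i\ \ \forall\,p\in\ext(P_i),\
i=1,\ldots,N\}.
\end{aligned}\right\}
\end{equation}
Theorem 15 in \cite{EGR} asserts that the unique solution $b^*$ of Problem
\eqref{primal} is also the unique solution of Problem \eqref{dual}.

\section{Preliminaries and auxiliary results} \label{sec:prelim}

By Assumption \ref{ass:A}, every $Q_{A,b}$ is bounded.
The duality theorem of linear programming, see Chapters 7 and 8 of
\cite{Schrijver}, therefore shows that for every $c\in\R^d$, the finite set
$\ext(P(c))$ is nonempty, and that
\begin{equation}\label{duality}
\max_{x\in Q_{A,b}}c^Tx=\min_{p\in P(c)}p^Tb=\min_{p\in\ext(P(c))}p^Tb
\quad\text{whenever}\quad Q_{A,b}\neq\emptyset.
\end{equation}

The first lemma is the estimate from Theorem 47 in \cite{Rieger}.

\begin{lemma}\label{lem:projector}
For a nonempty compact convex set $X\subset\R^d$, the polytope
$\pi(X):=\{x:a_i^Tx\le\sigma_X(a_i),\ i=1,\ldots,N\}$ satisfies
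\[X\subset\pi(X)\subset X+\gamma\|X\|_\ell K.\]
\end{lemma}

\begin{proof}
The first inclusion is clear.
Let $x\in\pi(X)$, $\|c\|=1$ and $p\in\ext(P(c))$.
As $\sigma_X$ is positively homogeneous and $\|X\|$-Lipschitz, we have
\[c^Tx=\sum_kp_ka_k^Tx\le\sum_kp_k\sigma_X(a_k)
\le\sigma_X(c)+\|X\|\sum_kp_k\Big\|a_k-\frac{c}{\|p\|_1}\Big\|.\]
Hence $c^Tx\le\sigma_X(c)+\kappa_A\|X\|$ for all unit vectors $c$, so the
Euclidean distance from $x$ to $X$ is at most $\kappa_A\|X\|$.
Now apply \eqref{norms}.
\end{proof}

Our two theorems use Assumption \ref{ass:kappa} only through the following
consequence.

\begin{lemma}\label{lem:feasible}
The set $\mc{B}$ is nonempty.
\end{lemma}

\begin{proof}
Let $R:=\|V\|_\ell/(1-\theta)$.
Lemma \ref{lem:projector} gives $\pi(RK)\subset(1+\gamma)RK$, so
$F(\pi(RK))\subset(\theta R+\|V\|_\ell)K=RK\subset\pi(RK)$.
\end{proof}

Finally, we move an equilibrium to the origin.
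Pick any $y_0\in V$, and let $x_0:=(I-C)^{-1}y_0$.
For all $X\subset\R^d$, $b\in\R^N$ and $p\in P_i$, we have
\begin{gather*}
F(x_0+X)=x_0+CX+(V-y_0),\qquad Q_{A,b+Ax_0}=x_0+Q_{A,b},\\
(e_i-p)^TAx_0=a_i^T(I-C)x_0=a_i^Ty_0.
\end{gather*}
Thus replacing $V$ with $V-y_0$ translates both $\mc{B}$ and $\Omega$ by
$-Ax_0$, and it does not affect the assumptions.
Without loss of generality, we assume from now on that
\[0\in V,\quad\text{so that}\quad v\ge0.\]

\section{The disjunctive program} \label{sec:primal}

Both programs are governed by the map $T:\R^N\to\R^N$ with components
\[T(b)_i:=v_i+\min_{p\in\ext(P_i)}p^Tb.\]
Each component is a minimum of finitely many affine functions with nonnegative
coefficients, so $T$ is continuous, monotone and concave.
By \eqref{duality}, we have
\begin{equation}\label{geometric}
T(b)_i=\sigma_{F(Q_{A,b})}(a_i)\quad\text{whenever}\quad Q_{A,b}\neq\emptyset.
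\end{equation}

\begin{lemma}\label{lem:sets}
We have $\Omega=\{b:b\le T(b)\}$ and $\mc{B}=\{b\ge0:T(b)\le b\}$.
\end{lemma}

\begin{proof}
The first identity restates the definition of $\Omega$.
If $b\in\mc{B}$ and $x\in Q_{A,b}$, then $C^kx\in Q_{A,b}$ for all $k$,
because $0\in V$.
In the limit, we obtain $0\in Q_{A,b}$, which means $b\ge0$.
For every $b\ge0$, the set $Q_{A,b}$ is nonempty, and by \eqref{geometric}, it
contains $F(Q_{A,b})$ if and only if $T(b)\le b$.
\end{proof}

As in \cite{Rakovic13}, we solve Problem \eqref{primal} by iterating $T$.

\begin{proposition}\label{prop:primal}
The sequence given by $b^{(0)}:=0$ and $b^{(k+1)}:=T(b^{(k)})$ increases to a
limit $b^*=T(b^*)$.
This limit is the least element of $\mc{B}$, and hence the unique solution of
Problem \eqref{primal}.
\end{proposition}

\begin{proof}
The sequence increases, because $b^{(1)}=v\ge0$ and $T$ is monotone.
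For any $b\in\mc{B}$, we have $b^{(0)}\le b$, and $b^{(k)}\le b$ implies
$b^{(k+1)}\le T(b)\le b$.
Since $\mc{B}\neq\emptyset$, the sequence converges to a lower bound $b^*\ge0$
of $\mc{B}$.
Continuity yields $T(b^*)=b^*$, so $b^*\in\mc{B}$.
\end{proof}

\section{The restricted dual LP} \label{sec:restricted}

We single out the indices in
\[Z:=\{i:b_i^*=0\},\]
and we write $b_Z$ and $A_Z$ for the corresponding entries of $b$ and rows of
$A$.
The following result is the corrected form of Theorem 15 in \cite{EGR}.

\begin{theorem}\label{thm:restricted}
Every $b\in\Omega$ with $b_Z\le0$ satisfies $b\le b^*$.
In particular, the unique solution $b^*$ of Problem \eqref{primal} is the
unique solution of the linear program
\begin{equation}\label{restricted}
\max_b\,\one^Tb\quad\text{subject to}\quad b\in\Omega,\quad b_Z\le0.
\end{equation}
\end{theorem}

\begin{proof}
The vector $b^*=T(b^*)$ is feasible.
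Let $b$ be any feasible vector.
Since $b_Z\le0$ and $b_i^*>0$ for $i\notin Z$, there is $t\in(0,1)$ with
$tb\le b^*$.
This is the case $k=0$ of the inequality
\[tb+(1-t)b^{(k)}\le b^*.\]
If it holds for some $k$, then concavity and monotonicity of $T$ give
\begin{align*}
tb+(1-t)b^{(k+1)}&\le tT(b)+(1-t)T(b^{(k)})\\
&\le T\big(tb+(1-t)b^{(k)}\big)\le T(b^*)=b^*.
\end{align*}
Letting $k\to\infty$, we find $tb+(1-t)b^*\le b^*$, that is, $b\le b^*$.
\end{proof}

\begin{remark}
a) The set $Z$ can be found without knowing $b^*$.
For $b\ge0$, the definition of $T$ shows that
\begin{equation}\label{zeros}
T(b)_i=0\quad\Longleftrightarrow\quad
v_i=0\ \text{ and }\ \exists\,p\in\ext(P_i):\ \supp p\subset\{j:b_j=0\}.
\end{equation}
Hence the sets $Z_k:=\{i:b_i^{(k)}=0\}$ obey $Z_0=\{1,\ldots,N\}$ and
\[Z_{k+1}=\{i:v_i=0\text{ and }\supp p\subset Z_k
\text{ for some }p\in\ext(P_i)\}.\]
They decrease to $Z$, and they are constant after the first repetition, so
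$Z=Z_N$.
Only the zero pattern of the data of Problem \eqref{dual} is involved.

b) If $v_i>0$ for all $i$, then $Z=\emptyset$, and Problems \eqref{dual} and
\eqref{restricted} coincide.
This covers the input sets of \cite{Trodden} and the inflated systems of
\cite{EGR}.

c) Before the translation made in Section \ref{sec:prelim}, the additional
constraints read $b_i\le a_i^Tx_0$ for $i\in Z$.
\end{remark}

\section{A counterexample} \label{sec:example}

The constraints $b_Z\le0$ cannot always be omitted.
Let
\[d=3,\qquad C=-\tfrac12I,\qquad V=\{0\}\times\{0\}\times[-1,1].\]
We take $\ell=\frac59$, $\|\cdot\|_\ell=\|\cdot\|$ and
$c_{2,\ell}=c_{\ell,2}=1$.
Let $a_1,a_2,a_3$ be unit vectors in the horizontal plane $\R^2\times\{0\}$
with $a_1+a_2+a_3=0$.
Let $a_4,\ldots,a_{15}$ be the vertices of a regular icosahedron inscribed in
the unit sphere, two of which are the poles $(0,0,\pm1)^T$.
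The other ten have height $\pm1/\sqrt5$, so none of the vertices is horizontal.

\begin{proposition}\label{prop:example}
These data satisfy Assumptions \ref{ass:A} and \ref{ass:kappa}, but $b^*$ is
not a solution of Problem \eqref{dual}.
\end{proposition}

\begin{proof}
The polyhedron $Q_{A,\one}$ lies in a regular dodecahedron with center $0$ and
inradius $1$, whose squared circumradius is $15-6\sqrt5<1.6$.
In particular, Assumption \ref{ass:A} holds.
For a unit vector $c$, identity \eqref{duality} with $b=\one$ provides
$p\in\ext(P(c))$ such that $s:=\|p\|_1$ satisfies $s^2<1.6$.
By the Cauchy--Schwarz inequality and $\sum_kp_ka_k=c$, we have
\[\Big(\sum_kp_k\big\|a_k-\tfrac cs\big\|\Big)^2
\le s\sum_kp_k\big\|a_k-\tfrac cs\big\|^2
=s\big(s-\tfrac2s+\tfrac1s\big)=s^2-1<0.6.\]
Thus $\kappa_A\le\sqrt{0.6}<\frac45=(1-\ell)/\ell$, which is Assumption
\ref{ass:kappa}.

We have $v_1=v_2=v_3=0$ and $t:=\min_{j>3}v_j>0$.
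For $\lambda\ge0$, the first three inequalities in $Ax\le\lambda v$ confine $x$
to the vertical axis, so $Q_{A,\lambda v}=\lambda V$.
By \eqref{geometric}, we get $T(\lambda v)=(1+\frac\lambda2)v$, and Proposition
\ref{prop:primal} yields $b^*=2v$.

Now consider
\[b:=b^*+t(e_1+e_2+e_3).\]
For $i>3$, monotonicity gives $T(b)_i\ge T(b^*)_i=b_i$.
For $i\le3$, the point $x:=-2ta_i$ lies in $Q_{A,b}$, because
$a_j^Tx\in\{t,-2t\}$ for $j\le3$ and $a_j^Tx\le2t\le2v_j$ for $j>3$.
Hence $T(b)_i\ge a_i^TCx=t=b_i$.
We conclude that $b\in\Omega$, while $\one^Tb=\one^Tb^*+3t$.
\end{proof}

\begin{remark}
a) Adding further rows that are not horizontal makes $\kappa_A$ as small as we
like and leaves the argument intact.
Thus a smaller positive bound in Assumption \ref{ass:kappa} would not help.

b) The step of \cite{EGR} that fails is Proposition 9, which claims that the
solutions $b^*_\eps$ for the $\eps$-inflated input sets converge to $b^*$.
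Its proof needs the radius $R_2(\eps)$ defined there to tend to zero, but this
radius is at least $\gamma\ell(1-\theta)^{-1}\|Q_{A,b^*}\|_\ell$.
In the example, the vector $b$ remains feasible after inflation, so Theorem
\ref{thm:restricted} gives $b^*_\eps\ge b$ for all $\eps>0$.

c) By Proposition \ref{prop:always} below, the map $T$ of the example has a
second fixed point.
This also conflicts with the uniqueness claim for degenerate inputs in Theorem
1 of the preprint \cite{Mulagaleti}.
\end{remark}

\section{The unrestricted dual LP} \label{sec:unrestricted}

The counterexample does not invalidate the numerical method of \cite{EGR}.
Let $X^*=\sum_{k\ge0}C^kV$ be the infinite time reachable set.
It is nonempty, compact and convex, and it satisfies $F(X^*)=X^*$, see
\cite{Kolmanovsky}.
The next result shows that Problem \eqref{dual} always returns an invariant
polytope obeying the error bound which Proposition 7 in \cite{EGR} states for
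$Q_{A,b^*}$.
It is not needed for the theorem that follows.

\begin{proposition}\label{prop:always}
Problem \eqref{dual} has a unique solution $\hat b$, and $T(\hat b)=\hat b$.
Whether or not $0\in V$, the polytope $Q:=Q_{A,\hat b}$ satisfies
$F(Q)\subset Q$ and
\[X^*\subset Q\subset X^*+\frac{\gamma\|X^*\|_\ell}{1-\theta}K.\]
\end{proposition}

\begin{proof}
First let $0\in V$.
Replacing $V$ with $V+K$ enlarges $\Omega$ and makes $Z$ empty, so $\Omega$ is
bounded above by Theorem \ref{thm:restricted}.
Let $\hat b$ maximize $\one^Tb$ on the nonempty compact set
$\{b\in\Omega:b\ge0\}$.
For any $b\in\Omega$, monotonicity of $T$ shows that $\max\{b,\hat b\}$ belongs
to this set, so $b\le\hat b$.
Thus $\hat b$ is the unique solution.
As $\hat b\le T(\hat b)\le T(T(\hat b))$, we have $T(\hat b)\in\Omega$ and hence
$T(\hat b)=\hat b$.
By \eqref{geometric}, this implies $Q=\pi(F(Q))\supset F(Q)\neq\emptyset$.
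These conclusions are invariant under the translation from Section
\ref{sec:prelim}, so they hold for every $V$.

From $X^*=F^k(X^*)\subset F^k(Q)+C^k(X^*-Q)\subset Q+C^k(X^*-Q)$, we obtain
$X^*\subset Q$ as $k\to\infty$.
Let $r\ge0$ be minimal with $Q\subset X^*+rK$.
Then $F(Q)\subset X^*+\ell rK$, and Lemma \ref{lem:projector}, applied to
$F(Q)$, yields
\[r\le\ell r+\gamma(\|X^*\|_\ell+\ell r)=\theta r+\gamma\|X^*\|_\ell.\qedhere\]
\end{proof}

It remains to decide when the original statement holds.
For $Z\neq\emptyset$, let $\mc{H}$ be the finite set of all matrices in
$\R^{Z\times Z}$ whose $i$-th row, for each $i\in Z$, equals $p_Z^T$ for some
$p\in\ext(P_i)$ with $\supp p\subset Z$.
Applying \eqref{zeros} to $b^*=T(b^*)$ shows that $v_Z=0$ and
$\mc{H}\neq\emptyset$.
By the definition of $P_i$, every $H\in\mc{H}$ satisfies
\begin{equation}\label{intertwine}
H\ge0\quad\text{(entrywise)},\qquad HA_Z=A_ZC.
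\end{equation}
Recall that $\rho(H)<1$ is equivalent to $H^k\to0$.

\begin{theorem}\label{thm:main}
The following statements are equivalent:
\begin{itemize}
\item[i)] The unique solution $b^*$ of Problem \eqref{primal} is the unique
solution of Problem \eqref{dual}.
\item[ii)] The set $Z$ is empty, or some $H\in\R^{Z\times Z}$ satisfies
\eqref{intertwine} and $\rho(H)<1$.
\end{itemize}
Both hold if $Q_{A,b^*}$ has an interior point.
In particular, they hold if $V=DU$, where $U$ has an interior point and
$(C,D)$ is controllable.
\end{theorem}

\begin{proof}
Assume ii).
By Theorem \ref{thm:restricted}, it suffices to show that every $b\in\Omega$
satisfies $b_Z\le0$, and we may suppose that $Z\neq\emptyset$.
The vector $b^+:=\max\{b,0\}$ satisfies $b^+\le T(b^+)$ by monotonicity.
The $i$-th row of $H$, extended by zeros, belongs to $P_i$, so \eqref{duality}
and $v_Z=0$ give $b^+_Z\le Hb^+_Z$.
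Hence $b_Z\le b_Z^+\le H^kb^+_Z\to0$, which proves i).

Assume i) and $Z\neq\emptyset$.
The map $S(z):=\min_{H\in\mc{H}}Hz$ on $\R^Z$ is continuous, monotone and
positively homogeneous.
For each $z$, the minimum is attained by a single matrix, since rows can be
chosen independently.
The sequence given by $w^{(0)}:=0$ and $w^{(k+1)}:=S(w^{(k)})+\one$ increases.
If it is bounded, its limit $w\ge0$ satisfies $w=Hw+\one$ for some
$H\in\mc{H}$.
Then $\sum_{k\ge0}H^k\one\le w$, so $H^k\to0$, and ii) holds.

Otherwise, we divide $w^{(k)}\le S(w^{(k)})+\one$ by $\|w^{(k)}\|_1\to\infty$
and pass to a subsequence to find $z\ge0$ with $\one^Tz=1$ and $z\le S(z)$.
We extend $z$ by zeros to $\R^N$.
If $p\in\ext(P_i)$ satisfies $z_i>p^Tz$, then $i\in Z$, and $z\le S(z)$ forces
$\supp p\not\subset Z$.
In this case $(e_i-p)^Tb^*=-p^Tb^*<0=v_i$.
So every constraint of $\Omega$ whose left-hand side grows in direction $z$ is
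inactive at $b^*$.
Therefore $b^*+tz\in\Omega$ for small $t>0$, which contradicts i).

Finally, let $x$ be an interior point of $Q_{A,b^*}$, and let $Z\neq\emptyset$.
Then all entries of $y:=-A_Zx$ are positive, and any $H\in\mc{H}$ satisfies
$H^ky=-A_ZC^kx\to0$.
Since $H\ge0$, it follows that $H^k\to0$, so ii) holds.
In the controllable case, the subset $V+CV+\ldots+C^{d-1}V$ of $Q_{A,b^*}$
already has an interior point.
\end{proof}

\end{document}
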